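# The Value of Tracking Freshness When Customers Take the Freshest Units

Claude

*Autonomous unpublished manuscript*

We study a retailer whose perishable stock passes through any number of freshness grades and whose customers take the freshest units first (LIFO). Demand is i.i.d. with a known distribution, unmet demand is lost, spoiled units are removed before each order, and delivery is immediate. Deterioration may be random, correlated and non-stationary, provided that it is stochastically monotone and independent of demand.

We prove that total waste equals, on every sample path, the optimal value of a machine-replacement problem run backward in time. This identity determines how much freshness information can be worth. Let $\Lambda$ be the mean shelf life, and fix the unit shortage and waste costs $b$ and $w$. If demand has an increasing failure rate, an explicit base-stock policy that ignores freshness costs at most $\ln\Lambda/\ln(1+b/w)+O(1)$ times as much as the best policy that foresees all deterioration. The leading term is exact: in some two-grade instances, tracking beats every policy without tracking by this factor. For general demand distributions, the worst-case factor is of order $\Lambda$.

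For a fixed lifetime that divides the horizon and log-concave demand, the factor is at most $10+8w/b$. If, in addition, holding is free and the demand tail is of normal or gamma type, we find the optimal cost to first order as the lifetime grows. A clearance policy attains it, and no base-stock policy does.

*Key words:* perishable inventory, LIFO issuing, value of information, base-stock policy, approximation guarantee, duality.

## 1. Introduction

### 1.1. Overview and Practical Motivations

A grocer usually knows how much produce is on the shelf, but not how fresh it is. Customers see the difference and take the freshest units, so stock is issued last-in-first-out (LIFO).

Keskin et al. (2022, §6.1) model this situation with units that move through freshness grades in random proportions. The supermarket chain in their study keeps no record of product ages. In their simulations, using the grades lowers regret by about 11%, and they point to sensors as a way to obtain this information. They treat only two saleable grades, since each grade adds a dimension to the dynamic program, and they give no performance guarantee for this model.

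Two questions remain. How much can freshness information be worth? And can a simple policy be provably good when there are many grades?

The obstacle is LIFO. Under first-in-first-out (FIFO) issuing with a fixed lifetime, the fate of a unit does not depend on later orders, and known approximation algorithms rest on this fact. Under LIFO, every new order covers up the older units. The fate of a unit therefore depends on all later decisions.

### 1.2. Main Contributions and Qualitative Insights

All results concern the lost-sales model of §2, with zero lead time and known distributions.

**1.2.1. An exact formula for waste.** Total waste depends on demands and orders only through the total leftover stock of each period. It equals the optimal cost of maintaining a machine whose replacement prices are these leftovers (Theorem 4). This lets us compare any two policies period by period, whatever the number of grades.

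**1.2.2. The worst-case value of tracking.** For demand with an increasing failure rate, the largest factor by which tracking can reduce cost is $\ln\Lambda/\ln(1+b/w)+O(1)$. For general demand it is of order $\Lambda$ (Theorems 1 and 2). One base-stock formula achieves both upper bounds, even against perfect foresight of deterioration. It needs only one demand quantile and the mean shelf life.

**1.2.3. The classical fixed-lifetime system.** For log-concave demand, the same policy has a guarantee that depends only on $w/b$. Base-stock policies nevertheless miss a feature of LIFO: it pays to let the shelf run nearly empty once per lifetime. With free holding and a normal or gamma type tail, such a policy is asymptotically optimal for long lifetimes. When $b=w$, every base-stock policy is asymptotically more than 50% costlier (Theorem 3).

### 1.3. Related Literature

Nahmias (1982) and Karaesmen et al. (2011) survey perishable inventory theory. Cohen and Pekelman (1978) describe the age profile of a LIFO system through the ladder heights of a random walk. Constant-factor approximations are known under FIFO (Chao et al. 2015, Zhang et al. 2016).

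The closest theoretical work is Bu et al. (2023). For a fixed lifetime and LIFO issuing, they show that a base-stock policy is asymptotically optimal as the lifetime, the shortage cost or the outdating cost grows. We know of no earlier multiplicative guarantee under LIFO that is uniform in the lifetime and the holding cost, or that covers random grade transitions. Ketzenberg et al. (2015) and Keskin et al. (2025) study the value of freshness information in other models.

**Table 1. Comparison with earlier work**

| | Issuing | Deterioration | Type of result |
|---|---|---|---|
| Chao et al. (2015) | FIFO | Fixed lifetime | Constant factor |
| Bu et al. (2023) | FIFO or LIFO | Fixed lifetime | Asymptotic |
| Keskin et al. (2022, §6.1) | LIFO | Two random grades | Numerical |
| This paper | LIFO | Any monotone process | Factor with matching lower bound |

Several tools are borrowed. The machine in Theorem 4 follows the dual chain of Siegmund (1976), and its control problem is of the type studied by Derman (1963). Section 5.2 resembles the ex ante relaxation used for prophet inequalities (Alaei 2014). Reduction to truncated exponential distributions is standard in reliability theory (Barlow and Proschan 1975). The clearance policy uses a reservation rule in the spirit of Weitzman (1979).

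*Organization of the paper.* Sections 2 and 3 give the model and the policies, §4 states the main results, and §5 develops the analysis. Section 6 adds pricing and demand shifts, and §7 concludes. Appendix A contains the proofs.

## 2. Problem Formulation

### 2.1. Basic Model Elements

The product is divisible. It has saleable grades $1,\dots,m$, with grade 1 the freshest, and grade $m+1$ means perished. The shelf starts empty. Each period $t=1,\dots,T$ has three steps.

(a) The retailer orders grade-1 units, which arrive at once and raise the total stock to $y_t$.

(b) Demand $D_t$ is served from the freshest units, and excess demand is lost. The leftover is $\ell_t=(y_t-D_t)^+$.

(c) A proportion $A_t(j,k)$ of the leftover in grade $j$ moves to grade $k$, where $\sum_kA_t(j,k)=1$. Perished units are discarded.

Write $\mathbf A=(A_1,\dots,A_T)$ and $a_t(j,i)=\sum_{k>i}A_t(j,k)$. We assume the following throughout.

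**ASSUMPTION 1.** *Demands are nonnegative, i.i.d. with finite mean, and independent of $\mathbf A$. For all $t$ and $i$, the proportion $a_t(j,i)$ is nondecreasing in $j$.*

The second condition says that less fresh units tend to remain less fresh. The law of $\mathbf A$ is otherwise arbitrary. Examples include:

- the grade transitions of Keskin et al. (2022), where $A_t(j,j+1)=q_{t,j}=1-A_t(j,j)$;
- a fixed lifetime of $m$ periods, where every $q_{t,j}=1$;
- date-labeled stock whose spoilage rate is nondecreasing in age.

We use the classical timing, in which spoilage is seen before the next order. Keskin et al. (2022) let units perish between ordering and selling. Tracking then also helps to forecast supply, and our results do not cover that effect.

Consider a shelf that is refilled to one unit in every period and has no customers. The *mean shelf life* $\Lambda$ is $T$ divided by the expected total waste of this shelf. We assume $1<\Lambda<\infty$. For i.i.d. matrices $A_t$, the elementary renewal theorem shows that $\Lambda$ tends to the expected life of an unsold unit as $T\to\infty$. For a fixed lifetime $m$ that divides $T$, we have $\Lambda=m$.

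The product has *guaranteed life* $L$ if every unit stays saleable for at least $L$ periods, counting the period of delivery.

### 2.2. Admissible Policies and Performance Metric

With shortage cost $b>0$, holding cost $h\ge0$ and waste cost $w>0$, a policy $\pi$ costs
$$C(\pi)=\mathbb E\Big[\sum_{t=1}^T\big(b(D_t-y_t)^++h\ell_t\big)+w\cdot(\text{total waste})\Big].\tag{1}$$
Lost margin is included in $b$, and purchase cost in $w$.

Policies know all distributions and may randomize. We distinguish three classes.

- A *blind* policy observes past demands, total stock and discarded quantities.
- A *tracking* policy also observes the stock in each grade.
- A *clairvoyant* policy also knows all of $\mathbf A$ in advance, but not future demands.

Their optimal costs satisfy $C^{\rm B}\ge C^{\rm Tr}\ge C^{\rm Cl}$.

Let $F$ be the demand distribution function, $\bar F=1-F$, and $x(v)=\inf\{z\ge0:\bar F(z)\le v\}$. We consider three settings.

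- **Setting G:** $F$ is general.
- **Setting IFR:** $F$ has a density $f$, and $f/\bar F$ is nondecreasing where $0<F<1$.
- **Setting LC:** $F$ has a log-concave density.

In Setting LC both $F$ and $\bar F$ are log-concave (Bagnoli and Bergstrom 2005), so LC implies IFR. In Setting IFR we write
$$\mu(v)=v/f(x(v)),\qquad 0<v<1.$$
This is the reciprocal of the failure rate at $x(v)$, and it is nondecreasing in $v$.

## 3. Two Policies That Do Not Track Freshness

### 3.1. The Age-Blind Base-Stock (ABS) Policy

For $r\in[0,1]$, let
$$\varphi(r)=\max\Big\{\frac h{b+h},\ \frac{h+wr}{b+h+w}\Big\}.\tag{2}$$
In every period, ABS orders up to $y^*=x(\varphi^*)$, where $\varphi^*=\varphi(1/\Lambda)$. When $h=0$ and demand is continuous, it runs out of stock $w/(b+w)$ times per shelf life on average.

### 3.2. The Clearance Policy

This policy is for a fixed lifetime $m$ and $h=0$. Choose $\omega\ge2$ with $\omega^3\ge1+b/w$, and suppose $m>\omega^2$. Set
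$$k=\lfloor m/\omega\rfloor,\qquad r=\omega^2/m,\qquad y_H=x\big(1/(\omega m)\big),\qquad y_L=x(\varphi(r))\le y_H.$$
Divide time into cycles of $m-k+1$ periods. The last $k$ periods of each complete cycle form its *window*. Outside the windows, order up to $y_H$. Within a window, proceed as follows.

1. **Drawdown.** Order nothing while the stock exceeds $y_L$.
2. **Trials.** Order up to $y_L$ until the demand in one such period exceeds $x(r)$, or the window ends.
3. **Refill.** Return to $y_H$.

Since $y_L\ge x(r)$, a successful trial is a period that leaves at most $y_L-x(r)$ units on the shelf.

## 4. Main Results

**THEOREM 1.** *For every number of grades, every horizon and every $h\ge0$:*

*(a) In Setting IFR, $C(\mathrm{ABS})\le K_\Lambda\,C^{\rm Cl}$, where*
$$K_\Lambda=1+\frac{\Lambda}{\Lambda-1}\cdot\frac{\ln\Lambda}{\ln(1+b/w)}.$$

*(b) In Setting LC, with guaranteed life $L$ and $\rho=\Lambda/L$,*
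$$C(\mathrm{ABS})\le\big[2\rho+8\rho^2(1+w/b)\big]\,C^{\rm Cl}.$$
*For a fixed lifetime that divides $T$, this factor is $10+8w/b$.*

*(c) In Setting G, $C(\mathrm{ABS})\le\Lambda(1+w/b)\,C^{\rm Cl}$.*

The proofs of (a) and (c) remain valid if $\Lambda$ is replaced by any upper bound on it, in both the policy and the guarantee. In Setting IFR, a rough estimate of the shelf life is therefore enough.

The next theorem shows that no blind policy improves on these growth rates. Fix $b$ and $w$. Let $\Gamma_{\rm IFR}(\Lambda)$ and $\Gamma_{\rm G}(\Lambda)$ be the suprema of $C^{\rm B}/C^{\rm Tr}$ over all instances in the respective setting with $C^{\rm Tr}>0$ and mean shelf life at most $\Lambda$.

**THEOREM 2.** *For every $\Lambda>2$,*
$$\frac{\Lambda-2}{\Lambda-1}\cdot\frac{\ln\big(1+(\Lambda-1)b/(2w)\big)}{\ln(1+b/w)}\le\Gamma_{\rm IFR}(\Lambda)\le K_\Lambda,$$
$$\frac{\Lambda-2}2\le\Gamma_{\rm G}(\Lambda)\le\Lambda(1+w/b).$$
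*In particular, $\Gamma_{\rm IFR}(\Lambda)=\ln\Lambda/\ln(1+b/w)+O(1)$ as $\Lambda\to\infty$. Both lower bounds hold already with two grades and i.i.d. deterioration.*

For example, if $b=4w$, then $\Gamma_{\rm IFR}(30)$ lies between 2.44 and 3.19. In the worst case over IFR demand, seeing today's grades is worth as much, to leading order, as foreseeing all deterioration.

The theorems also show what makes tracking valuable. The lower bounds use a common shock, such as a heat wave, that spoils the whole shelf after a short warning. By Theorem 1(b), the value stays bounded for log-concave demand when no unit spoils far ahead of the mean.

For the last result, call $\mu$ *slowly varying* if $\mu(\lambda v)/\mu(v)\to1$ as $v\downarrow0$ for every $\lambda>0$. This holds for normal demand truncated at zero, and for gamma and Weibull demand with shape at least 1.

**THEOREM 3.** *Consider Setting LC with slowly varying $\mu$, $h=0$, and a fixed lifetime $m$ that divides $T$. Let $\zeta_m=\mu(1/m)/m$. As $m\to\infty$, the following hold uniformly in $T$.*

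*(a) Every policy costs at least $[\,w\ln(1+b/w)-o(1)\,]\,T\zeta_m$.*

*(b) For fixed $\omega$, the clearance policy costs at most*
$$\frac{\omega}{\omega-1}\Big[w\ln(1+b/w)+\frac{3b+2w}{\omega}+o(1)\Big]T\zeta_m.$$
*It is therefore asymptotically optimal if $\omega\to\infty$ slowly enough.*

*(c) Every base-stock policy costs at least $[\,I-o(1)\,]\,T\zeta_m$, where*
$$I=\int_0^\infty\min\{b,\ we^{-u}/u\}\,du>w\ln(1+b/w).$$

When $b=w$, the ratio of the two constants in (c) is about 1.52. This is consistent with Bu et al. (2023), because a fixed positive holding cost eventually dominates all the terms above.

## 5. Theoretical Analysis

We first remove the grades from the problem, and then reduce what remains to a single period.

### 5.1. Waste as the Value of a Replacement Problem

Fix a realization of $\mathbf A$. Put $a_t(0,i)=0$ and $a_t(m+1,i)=1$, and define
$$P_t(i,j)=a_t(j+1,i)-a_t(j,i),\qquad 1\le i\le m,\quad 0\le j\le m.$$
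By Assumption 1, each row of $P_t$ is a probability vector.

A machine starts in condition $m$ and passes through the stages $T,T-1,\dots,1$. In stage $t$, its condition moves from $i$ to $j$ with probability $P_t(i,j)$. The operator may then replace it, which restores condition $m$, and must do so if $j=0$.

A *rule* specifies the decision for each stage and condition. Under a given rule, let $s_t$ be the probability of a replacement in stage $t$. Let $\mathcal S(\mathbf A)\subset[0,1]^T$ be the finite set of all such vectors, and define
$$W(\ell)=\min_{s\in\mathcal S(\mathbf A)}\sum_{t=1}^Ts_t\ell_t.\tag{3}$$

**THEOREM 4.** *For every realization of $\mathbf A$ and all sequences of demands and orders, total waste equals $W(\ell)$. For a fixed lifetime $m$,*
$$W(\ell)=\min\Big\{\sum_{t\in S}\ell_t:\ S\text{ meets every run of }m\text{ consecutive periods in }\{1,\dots,T\}\Big\}.\tag{4}$$

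Thus waste is a nondecreasing concave function of the leftovers, it is 1-Lipschitz in each of them, and $\Lambda=T/\mathbb E\,W(\mathbf 1)$. The key point is that $\mathcal S(\mathbf A)$ does not depend on the policy. A minimizer in (3) for one policy therefore bounds the waste of every other policy.

### 5.2. Reduction to a Single Period

For $r\in[0,1]$, put $\kappa_r(v)=h(1-v)+w(r-v)^+$ and
$$H(y,r)=\int_y^\infty b\bar F(z)\,dz+\int_0^y\kappa_r(\bar F(z))\,dz.$$
This is a newsvendor cost in which leftovers incur $w$ only on the fraction $r$ of outcomes with the highest demand. Since $bv\le\kappa_r(v)$ exactly when $v\le\varphi(r)$,
$$N(r):=\inf_yH(y,r)=\int_0^\infty\min\{b\bar F(z),\ \kappa_r(\bar F(z))\}\,dz.\tag{5}$$
If $\varphi(r)>0$, the infimum is attained at $x(\varphi(r))$.

**PROPOSITION 1.** *For every clairvoyant policy $\pi$ with finite cost, there is a random variable $R\in[0,1]$ with $\mathbb ER\ge1/\Lambda$ such that $C(\pi)\ge T\,\mathbb EN(R)$ and, for all $K\ge1$,*
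$$K\,C(\pi)-C(\mathrm{ABS})\ge T\,\mathbb E\big[KN(R)-H(y^*,R)\big].\tag{6}$$

The variable $R$ measures how urgent it is to empty the shelf in a given period. Information lets a policy adapt its stock to this urgency, but cannot push the average urgency below $1/\Lambda$.

### 5.3. The Single-Period Inequalities

**PROPOSITION 2.** *In Setting IFR, $N$ is convex and nondecreasing. Hence $C^{\rm Cl}\ge T\,N(1/\Lambda)$.*

This cost is due to LIFO. Take $h=0$, a fixed lifetime $m\ge2$, and demand uniform on $[d,2d]$. Under FIFO, the base-stock level $2d$ has zero cost, whereas $N(1/m)>0$.

**PROPOSITION 3.** *If $R\in[0,1]$ and $\mathbb ER\ge1/\Lambda$, then $\mathbb EH(y^*,R)\le K\,\mathbb EN(R)$. This holds with $K=K_\Lambda$ in Setting IFR, and with $K=\Lambda(1+w/b)$ in Setting G.*

## 6. Extension: Pricing in a Changing Environment

Following Keskin et al. (2022), let $D_t=g(\alpha_t+\beta_tp_t)+\varepsilon_t$, where $g$ is continuous and the price $p_t$ lies in a compact interval. We take the demand model as known and let $(\alpha_t,\beta_t)$ change $\mathscr C$ times. The noise terms are i.i.d., IFR, centered and independent of $\mathbf A$. We assume that $D_t\ge d>0$ at all prices.

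Let $c$ be the unit purchase cost and terminal salvage value, $b_0$ the lost-sales penalty, and $w_0$ the disposal cost. Put $w=c+w_0>0$, and suppose that $0<\underline b\le p-c+b_0\le\bar b$ for all prices. The *loss* of a policy is
$$\sum_t\max_p\,(p-c)\,g(\alpha_t+\beta_tp)-\text{expected profit}.$$

Let $\pi^\circ$ charge one maximizing price throughout each regime. It targets the ABS level for the resulting demand distribution, computed with $b=\underline b$, and orders nothing when the stock is above target. Let $\bar y$ be its largest target.

**COROLLARY 1.** *With $K_\Lambda$ evaluated at $b=\underline b$, every clairvoyant pricing and ordering policy $\pi$ satisfies*
$$\operatorname{loss}(\pi^\circ)\le(\bar b/\underline b)\,K_\Lambda\operatorname{loss}(\pi)+\mathscr C\,(h+w)\,\bar y\,\lceil\bar y/d\rceil.$$

## 7. Concluding Remarks

Under LIFO, waste is governed by how low the shelf is allowed to run, and when. This observation identifies the worst-case value of freshness information and yields guarantees that do not depend on the number of grades.

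We have not treated positive lead times, dependence between demand noise and deterioration, or the learning of unknown distributions. The constant in Theorem 1(b) is not claimed to be tight. It also remains open whether an efficient tracking policy comes within a constant factor of $C^{\rm Tr}$ for every deterioration process.

## Appendix A: Proofs of Theoretical Results

We use the elementary identity
$$\int_0^r\min\{\beta,\ \gamma(r/v-1)\}\,dv=\gamma r\ln(1+\beta/\gamma),\qquad\beta,\gamma,r>0.\tag{A.1}$$
In Setting IFR, the substitution $v=\bar F(z)$ gives
$$N(r)=\int_0^1n_r(v)\mu(v)\,dv,\qquad n_r(v):=\min\{b,\ \kappa_r(v)/v\},\tag{A.2}$$
and
$$H(x(u),r)=J(u)+w\int_u^1(r/v-1)^+\mu(v)\,dv.\tag{A.3}$$
Here
$$J(u)=b\int_0^u\mu(v)\,dv+h\int_u^1(1/v-1)\mu(v)\,dv$$
is the expected shortage and holding cost at the level $x(u)$.

**Proof of Theorem 4.** For $1\le i\le m$, let $V_t(i)$ be the cumulative waste plus the stock in grades above $i$, measured at the end of period $t$. Then $V_0\equiv0$, and $V_t(m)$ is the cumulative waste. For $0\le i\le m$, let $\tilde V_t(i)$ be the same sum measured just after the sales of period $t$.

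Orders add only to grade 1, and LIFO leaves the $\ell_t$ least fresh units. Therefore
$$\tilde V_t(0)=V_{t-1}(m)+\ell_t,\qquad\tilde V_t(i)=\min\{V_{t-1}(i),\ V_{t-1}(m)+\ell_t\}\quad(i\ge1).$$
The leftover in grade $j$ is $\tilde V_t(j-1)-\tilde V_t(j)$. Summation by parts gives
$$V_t(i)=\tilde V_t(m)+\sum_{j=1}^ma_t(j,i)\big[\tilde V_t(j-1)-\tilde V_t(j)\big]=\sum_{j=0}^mP_t(i,j)\,\tilde V_t(j).$$
These are the Bellman equations of the machine problem in which a replacement in stage $t$ costs $\ell_t$. Hence $V_T(m)=W(\ell)$.

For a fixed lifetime, $a_t(j,i)=\mathbb I\{j\ge i\}$, so $P_t(i,i-1)=1$. A set of replacement stages is then feasible exactly when it meets every run of $m$ consecutive stages. Q.E.D.

**Proof of Proposition 1.** Write $D_t=x(U_t)$, where the $U_t$ are independent uniform variables that are also independent of $\mathbf A$. Then $D_t>z$ exactly when $U_t<\bar F(z)$. Let $\mathcal F_t$ be generated by $\mathbf A$, the randomization of $\pi$, and $U_1,\dots,U_{t-1}$. The level $y_t$ is $\mathcal F_t$-measurable, and $U_t$ is independent of $\mathcal F_t$.

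Run $\pi$ and ABS on the same sample path, with leftovers $\ell_t$ and $\ell_t^*=(y^*-D_t)^+$.

*Step 1: Common weights.* Let $s$ attain $W(\ell)$, breaking ties by a fixed ordering of the rules. Set $\sigma_t=1$ if $D_t>y_t$, and $\sigma_t=s_t$ otherwise. Since $\sigma_t\ge s_t$ and $\sigma_t\ell_t=s_t\ell_t$,
$$W(\ell)=\sum_t\sigma_t\ell_t,\qquad W(\ell^*)\le\sum_t\sigma_t\ell^*_t,\qquad W(\mathbf 1)\le\sum_t\sigma_t.\tag{A.4}$$
Let $r_t=\mathbb E[\sigma_t\mid\mathcal F_t]$. Then $r_t\ge\bar F(y_t)$ and $\sum_t\mathbb Er_t\ge T/\Lambda$.

*Step 2: Rearrangement.* The weight $\sigma_t$ may depend on all demands, including future ones. Condition on $\mathcal F_t$, and let
$$\psi(u)=K(y_t-x(u))^+-(y^*-x(u))^+.$$
For $u\ge\bar F(y_t)$ we have $x(u)\le y_t$. Since $K\ge1$, the function $\psi$ is nondecreasing on this range.

The variable $\sigma_t-\mathbb I\{U_t<r_t\}$ has conditional mean zero. It vanishes when $U_t<\bar F(y_t)$, is nonpositive when $U_t<r_t$, and is nonnegative otherwise. Its product with $\psi(U_t)-\psi(r_t)$ is therefore nonnegative. (If $r_t\in\{0,1\}$, the variable is zero almost surely.) Hence
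$$\mathbb E[\sigma_t(K\ell_t-\ell^*_t)\mid\mathcal F_t]\ge\int_0^{r_t}\psi(u)\,du.$$

*Step 3: Summation.* By Fubini's theorem,
$$\int_0^r(y-x(u))^+du=\int_0^y(r-\bar F(z))^+dz.$$
Adding the shortage and holding costs and using (A.4), we obtain
$$K\,C(\pi)-C(\mathrm{ABS})\ge\sum_t\mathbb E\big[KH(y_t,r_t)-H(y^*,r_t)\big].$$
Use $H(y_t,r_t)\ge N(r_t)$, and let $R$ be $r_t$ at an independent, uniformly chosen period. This proves (6). The same argument with $\psi(u)=(y_t-x(u))^+$ gives $C(\pi)\ge T\,\mathbb EN(R)$.

The proof never uses the requirement that $y_t$ be at least the stock on hand. It applies to all nonnegative $\mathcal F_t$-measurable levels, with waste defined by (3). Q.E.D.

**Proof of Proposition 2.** By (A.2), $N$ is constant for $r\le h/(b+h)$. For larger $r$, we have $\varphi(r)<r$ and
$$N'(r)=w\int_{\varphi(r)}^r\mu(v)\,\frac{dv}v=w\int_{\varphi(r)/r}^1\mu(ru)\,\frac{du}u.$$
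This is nonnegative and nondecreasing, because $\mu$ is nondecreasing and $\varphi(r)/r$ is nonincreasing. Proposition 1 and Jensen's inequality give the lower bound. Q.E.D.

**Proof of Proposition 3.** We treat the two settings separately.

*Setting IFR.* We claim that, for all $r\in[0,1]$,
$$H(y^*,r)\le K_\Lambda N(r)+J(\varphi^*)-J(\varphi(r)).\tag{A.5}$$
This claim suffices. On $[h/(b+h),1)$, the derivative $J'(u)=\mu(u)(b+h-h/u)$ is nonnegative and nondecreasing. Since $\varphi$ is convex and nondecreasing, so is $J\circ\varphi$. Hence $\mathbb EJ(\varphi(R))\ge J(\varphi^*)$.

To prove the claim, put $u=\varphi(r)$. If $u\le\varphi^*$, then (A.5) is immediate from (A.3). Otherwise, by (A.2) and (A.3), it is enough to show that
$$wr\int_{\varphi^*}^u\mu(v)\,\frac{dv}v\le(K_\Lambda-1)\int_0^1n_r(v)\mu(v)\,dv.\tag{A.6}$$
Both sides are linear in $\mu$, which is nonnegative and nondecreasing. We may therefore take $\mu(v)=\mathbb I\{v>\epsilon\}$.

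If $\epsilon\ge u$, the left side is zero. Lowering $\epsilon$ below $\varphi^*$ only increases the right side. By (2), $u\le\varphi(1)\le\Lambda\varphi^*$. So we may assume that $\epsilon=u/\lambda\ge\varphi^*$ with $1<\lambda\le\Lambda$. The left side of (A.6) is then $wr\ln\lambda$.

Since $n_r=b$ on $(0,u]$, we have $\int_0^{u/\lambda}n_r\le\lambda^{-1}\int_0^1n_r$. Dropping $h$ and using (A.1) gives $\int_0^1n_r\ge wr\ln(1+b/w)$. The right side of (A.6) is therefore at least
$$\frac{\Lambda\ln\Lambda}{\Lambda-1}\Big(1-\frac1\lambda\Big)wr\ \ge\ wr\ln\lambda,$$
because $\lambda\ln\lambda/(\lambda-1)$ is increasing in $\lambda$.

*Setting G.* Let $K=\Lambda(1+w/b)$. We compare the integrands of $H(y^*,R)$ and $N(R)$ at each $z$, writing $v=\bar F(z)$.

Suppose first that $v>\varphi^*$. The integrand of $H$ is $\kappa_R(v)$. By (2), $(1-v)/v\le(b+w)/(h+w/\Lambda)$, so
$$\kappa_R(v)\le(h+w)(1-v)\le Kbv.$$
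Hence $\kappa_R(v)\le K\min\{bv,\kappa_R(v)\}$.

Now suppose that $v\le\varphi^*$. The integrand of $H$ is $bv$, and the two integrands agree if $bv\le h(1-v)$. Otherwise, write $bv-h(1-v)=\xi bv$ with $0<\xi\le1$. In this case (2) gives $\xi bv\le w(1/\Lambda-v)$, and hence
$$\frac1\Lambda-v\ge\frac{\xi b}{\Lambda(w+\xi b)}.$$
Since $\xi bv\le w$ and $R-v\le1$,
$$\min\{bv,\kappa_R(v)\}\ge(1-\xi)bv+\xi bv\,(R-v).$$
The expectation of the right side is at least
$$\frac{bv}\Lambda\Big[1-\xi+\frac{\xi^2b}{w+\xi b}\Big]=\frac{bv}\Lambda\Big[1-\frac{\xi w}{w+\xi b}\Big]\ge\frac{bv}K.$$
Integrating over $z$ completes the proof. Q.E.D.

**Proof of Theorem 1.** Parts (a) and (c) follow from Propositions 1 and 3.

For (b), put $r=1/\Lambda$ and $n=\lceil L/2\rceil$, and split time into blocks of $n$ periods. A unit that perishes is left over in at least $L\ge2n-1$ consecutive periods, and hence throughout some complete block. Total waste is therefore at most the sum, over complete blocks, of the smallest leftover in the block. Applied to the shelf with no customers, this bound gives $nr\le1$. Applied to ABS, it gives
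$$\frac{C(\mathrm{ABS})}T\le J(\varphi^*)+\frac wn\int_{\varphi^*}^1(1-v)^n\delta(v)\,dv,\qquad\delta(v):=\frac{\mu(v)}v.\tag{A.7}$$

Since $\bar F$ and $F$ are log-concave, $v\delta(v)$ is nondecreasing and $(1-v)\delta(v)$ is nonincreasing. Let $\delta_0=(1-r)\delta(r)$. For all $v$,
$$(1-v)\delta(v)\le\frac{(r-v)^+}r\,\delta(v)+\delta_0.$$
For $v\ge r$, this follows from the second monotonicity property. For $v<r$, it follows from the first, after writing $1-v=(r-v)/r+v(1-r)/r$.

Substitute this bound into (A.7), and use (A.3) and $1\le1/(nr)\le2\rho$. We get
$$C(\mathrm{ABS})/T\le2\rho N(r)+4\rho^2w\delta_0r^2.$$
Finally, $\delta(v)\ge\delta_0$ for $v<r$, so
$$N(r)\ge\delta_0\int_0^r\min\{bv,\ w(r-v)\}\,dv=\frac{w\delta_0r^2}{2(1+w/b)}.$$
Proposition 2 completes the proof. Q.E.D.

**Proof of Theorem 2.** ABS is blind, and the factors in Theorem 1(a) and (c) increase with $\Lambda$. This gives the upper bounds.

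For the lower bounds, take $h=0$ and two grades. At the end of period $t$, all grade-2 stock perishes. At the same time, all grade-1 stock moves to grade 2 if $q_t=1$, and none of it moves if $q_t=0$. The $q_t$ are i.i.d. Bernoulli($\theta$), and we set $q_0=0$. As $T\to\infty$, the mean shelf life tends to $1+1/\theta$.

Consider a blind policy, and let $\lambda_t=\mathbb E(D_t-y_t)^+$. Its observations before ordering in period $t$ do not involve $q_{t-1}$. Hence $q_{t-1}$ is independent of $(q_{t-2},\ell_{t-1},\ell_t)$. If $q_{t-2}=0$ and $q_{t-1}=1$, the waste in period $t$ is $\min\{\ell_{t-1},\ell_t\}$. Therefore
$$C(\pi)\ge\sum_{t=2}^T\Big[\frac b2(\lambda_{t-1}+\lambda_t)+w\theta Z_t\Big],\tag{A.8}$$
where $Z_t=\mathbb E\big[\mathbb I\{q_{t-2}=0\}\min\{\ell_{t-1},\ell_t\}\big]$.

*Setting IFR.* Let $D_t-d$ be exponential with mean 1, where $d\ge\ln(1+b/w)$. For every level $y$ and every $z\ge0$,
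$$\mathbb P(D_t\ge y-z)\le e^z\,\mathbb E(D_t-y)^+.$$
Put $u_t=(\lambda_{t-1}+\lambda_t)/(1-\theta)$. A union bound gives
$$Z_t\ge(1-\theta)\int_0^\infty(1-e^zu_t)^+dz=(1-\theta)\int_{u_t}^\infty(1/v-1)^+dv.$$
By (A.1), each term of (A.8) is at least
$$(1-\theta)\int_0^1\min\{b/2,\ w\theta(1/v-1)\}\,dv=(1-\theta)\,w\theta\ln\Big(1+\frac b{2w\theta}\Big).$$

Now let a tracking policy use the level $d+\ln(1+b/w)$ when grade-2 stock is present, and the level $2d$ otherwise. Leftovers never exceed $d$, so this policy is feasible. A period is of the first kind with probability at most $\theta$, and it then costs at most $w\ln(1+b/w)$ in expectation. Any other period costs $be^{-d}$. Thus
$$C^{\rm Tr}\le T\big[\theta w\ln(1+b/w)+be^{-d}\big].$$
Let $T,d\to\infty$, and then let $\theta\downarrow1/(\Lambda-1)$.

*Setting G.* Let $D_t=2$ with probability $v$, and $D_t=1$ otherwise, where $bv\le2w\theta$. Then
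$$1-\min\{\ell_t,1\}\le(2-y_t)^++\mathbb I\{D_t=2\},\qquad\lambda_t\ge v\,\mathbb E(2-y_t)^+.$$
Hence $Z_t\ge1-\theta-2v-(\lambda_{t-1}+\lambda_t)/v$. Since $w\theta Z_t\ge bvZ_t/2$, each term of (A.8) is at least $bv(1-\theta-2v)/2$.

A tracking policy can use level 1 when grade-2 stock is present, and level 2 otherwise. It wastes nothing and costs at most $T\theta bv$. Let $T\to\infty$ and $v\to0$, and then let $\theta\downarrow1/(\Lambda-1)$.

In both examples $C^{\rm Tr}>0$, by Theorem 1 and the positive lower bounds on $C^{\rm B}$. Q.E.D.

**Proof of Theorem 3.** We prove each part separately.

(a) With $h=0$, (A.2) becomes
$$N(r)=r\int_0^1\min\{b,\ w(1/u-1)\}\,\mu(ru)\,du.$$
By (A.1),
$$N(r)\le w\ln(1+b/w)\,r\mu(r).\tag{A.9}$$
By dominated convergence, the ratio of the two sides tends to 1 as $r\downarrow0$. Now apply Proposition 2 with $\Lambda=m$.

(b) Every run of $m$ consecutive periods contains a complete window. By (4), waste is at most the sum, over windows, of the smallest leftover in the window. There are at most $T/[m(1-1/\omega)]$ windows. We bound four contributions to the cost.

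*Periods at level $y_H$.* Each has expected shortage cost at most $b\,\mu(1/m)/(\omega m)=b\zeta_m/\omega$.

*Drawdown.* Monotonicity of $\mu$ gives $y_H=O(\ln m)$. Let $\tau$ be the length of the drawdown in a window. It is at most the time needed for cumulative demand to exceed $y_H$, so $\mathbb E\tau=O(\ln m)$.

The shortage cost during the drawdown is at most $br\mu(r)\,\mathbb E\tau$. On the event $\tau>k/2$, we bound the smallest leftover by $y_H$, at an expected cost of at most $2wy_H\mathbb E\tau/k$. Both terms are $O(m^{-1}\ln^2m)$. They are $o(\mu(1/m))$, since slow variation implies $\mu(1/m)\ge m^{-1/2}$ for large $m$.

*Trials.* Charge each trial its shortage cost and, if it succeeds, $w$ times its leftover. The expected charge per trial is $H(y_L,r)=N(r)$. The expected number of trials is at most $1/r$. By Wald's identity and (A.9), the expected total per window is at most $w\ln(1+b/w)\,\mu(r)$.

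*Windows with $\tau\le k/2$ and no success.* Such a window has at least $k'=\lceil k/2\rceil$ trials. Demands from the first trial onward are i.i.d. Put $u=\varphi(r)=wr/(b+w)$. Since $(1-v)\delta(v)$ is nonincreasing, the expected waste cost on this event is at most
$$w\int_u^1(1-v)^{k'}\delta(v)\,dv\le\frac{w\,\delta(u)}{k'}\le\frac{2(b+w)\,\mu(r)}{rk}.$$

As $m\to\infty$, we have $rk\to\omega$ and $\mu(r)/\mu(1/m)\to1$. Adding the four contributions proves (b).

(c) By (4), waste is at least the sum of the smallest leftovers in $T/m$ disjoint blocks of length $m$. The cost per period of the base-stock level $y$ is therefore at least
$$\int_y^\infty b\bar F(z)\,dz+\frac wm\int_0^yF(z)^m\,dz\ \ge\ \frac1m\int_0^m\min\Big\{b,\ \frac wu\Big(1-\frac um\Big)^m\Big\}\,\mu(u/m)\,du.$$
The right side does not depend on $y$. Divide by $\zeta_m$ and apply Fatou's lemma to obtain $I$. The strict inequality follows from (A.1) and the fact that $e^{-u}>(1-u)^+$ for $u>0$. Q.E.D.

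**Proof of Corollary 1.** Purchases equal sales plus waste plus final stock. The loss of a policy is therefore the sum of two parts. The first is its expected shortfall in $\sum_t(p_t-c)g(\alpha_t+\beta_tp_t)$, which is nonnegative. The second is the cost (1), with shortage cost $p_t-c+b_0$ in period $t$.

Let $\underline\varepsilon$ be the lower endpoint of the noise. Subtract $g(\alpha_t+\beta_tp_t)+\underline\varepsilon$ from both demand and level, and replace negative levels by zero. This preserves leftovers, does not increase shortages, and makes demand i.i.d. and IFR.

Let $C^\circ$ be the cost of ABS in this shifted problem, with $b=\underline b$. Propositions 1 and 3, together with the last remark in the proof of Proposition 1, give $C^\circ\le K_\Lambda\operatorname{loss}(\pi)$.

If $\pi^\circ$ always met its targets, its loss would be at most $(\bar b/\underline b)\,C^\circ$. It exceeds its target for at most $\lceil\bar y/d\rceil$ periods after each change. In each such period, shortages do not increase and the leftover increases by at most $\bar y$. By the Lipschitz property of (3), each such period adds at most $(h+w)\bar y$ to the loss. Q.E.D.
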